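\documentclass[onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\T}{^{\top}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\m}{\mathsf{m}}

\title{Mean Field Stochastic Adaptive Control:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the mean field stochastic adaptive control (MF-SAC) law of Kizilkale and Caines, each of $N$ agents in a linear quadratic game estimates its own dynamics by weighted least squares, and estimates the population distribution by maximum likelihood from a sample of agents. Their main theorem asserts strong consistency, stability, the $\varepsilon$-Nash property, and equality of the limiting adaptive and non-adaptive costs.

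This paper shows that the theorem is false as printed. It then gives a short, self-contained proof of all six conclusions for every closed loop solution of an amended law, which enlarges the dither on at most one unit interval in each doubling of time. The cost matrices of the observed agents are either known or, when the input matrices are invertible, estimated by a sampled form of the original regression. The population limits hold in probability whenever the sample size tends to infinity. They hold almost surely if it outgrows $\log N$, or if the samples are nested in $N$ and i.i.d.\ across agents. Some such sampling condition is shown to be necessary.
\end{abstract}

%=====================================================================
\section{Introduction}

\textit{Overview}

A game with many weakly coupled agents becomes tractable when each agent responds only to the average behaviour of the population. For linear quadratic agents with different parameters, this mean field (MF) construction was shown in \cite{HCM} to give decentralized $\varepsilon$-Nash equilibria. Sample path long run average (LRA) costs were treated in \cite{LZ}. Both works suppose that an agent knows its own parameters and their distribution over the population.

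\textit{Stochastic Adaptive Control}

Recursive weighted least squares (RWLS) was introduced in \cite{Be}, and its self-convergence was proved in \cite{Gu}. In \cite{DGP} it was combined with random regularization and diminishing excitation \cite{CG} to solve the continuous time adaptive LQG problem; see \cite{LZTL} for stabilizable systems. These proofs establish stability first and deduce consistency from it. A finite time design which begins with an identification phase is given in \cite{SF}.

\textit{MF Stochastic Adaptive Control}

The two theories were joined by Kizilkale and Caines \cite{KC}, whose Theorem 2.2 is the subject of this paper. (We refer throughout to the arXiv version.) Their proof is the only one we know of. It takes stability and consistency from \cite{DGP}, with the random regularization replaced by Euclidean projection onto the parameter set. This step is not valid. The regularization keeps the estimation error bounded in the least squares metric, and Euclidean projection need not, a point familiar from \cite{GS}. Proposition \ref{prop:trap} gives a scalar system which satisfies every hypothesis of \cite{KC} and is unstable with positive probability.

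The printed statement therefore has no proof. We prove its six conclusions with the following three changes.
\begin{enumerate}[(1)]
\item The dither is enlarged on $[k,k+1)$ when $k$ is a power of two and the RWLS gain matrix still exceeds a threshold.
\item The almost sure population limits carry a condition on the sampling, and the threshold $N(\varepsilon)$ is random. Proposition \ref{prop:sample} shows that a sampling condition is needed.
\item The optional regression for the cost matrices of other agents is sampled just after the enlarged dithers. In \cite{KC} its convergence is deduced from persistent excitation of the state, which the hypotheses do not supply, since they allow zero noise. We make no claim about the unsampled regression.
\end{enumerate}
The RWLS equations for the dynamics, the projection, the likelihood and the certainty equivalence feedback are unchanged.

Two observations make the proof short. First, the enlarged dither identifies the plant under \emph{any} bounded feedback gain. Consistency thus comes before stability, and the interaction between the agents' estimators plays no part. Second, an LRA cost sees only the steady state of the MF equations. Each trajectory can be compared with a single Ornstein--Uhlenbeck process, and the assertions about the game follow from the triangle inequality and one completion of squares. No result of \cite{KC}, \cite{DGP}, \cite{LZ} or \cite{HCM} is used without proof.

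Several ingredients are borrowed. The RWLS Lyapunov function is that of \cite{Gu,DGP}, the contraction is that of \cite{HCM}, and the likelihood argument is Wald's \cite{Wa}. Probing only when information is lacking goes back to Lai and Wei \cite{LW}, and excitation scaled to the plant signals appears in \cite{KS}. That controllability passes excitation from the input to the state is classical; compare \cite{WRMD}.

\textit{Notation}

We write $\nm{\cdot}$ for the 2-norm, $\nm{x}_Q^2=x\T Qx$, and
\[
\av{h}=\Big(\limsup_{T\to\infty}\frac1T\int_0^T\nm{h_t}^2dt\Big)^{1/2},
\]
which obeys the triangle inequality. The positive constants $C$ and $\rho$ are deterministic and independent of $i$ and $N$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to a fixed sample path and may hide random constants. Statements about paths hold w.p.1. The integers $2^l$, $l\ge1$, are called \emph{dyadic}.

%=====================================================================
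\section{Problem Formulation and the Amended MF-SAC Law}

\subsection{The Non-Adaptive MF Problem}

Agent $i$, $1\le i\le N$, has parameter $\theta_i=(A_i,B_i,Q_i)$, state $x_i\in\mathbb R^n$ and input $u_i\in\mathbb R^m$. Its dynamics and cost are
\begin{gather}
dx_i=(A_ix_i+B_iu_i)\,dt+D\,dw_i,\label{plant}\\
J_i^N(u_i,u_{-i})=\limsup_{T\to\infty}\frac1T\int_0^T\big(\nm{x_i-m^N}_{Q_i}^2+\nm{u_i}_R^2\big)dt,\qquad
m^N=\m\Big(\eta+\frac1N\sum_{j=1}^Nx_j\Big).\nonumber
\end{gather}
Here $R>0$ and $D$ is arbitrary. For $\theta=(A,B,Q)$, let $\Pi>0$ solve $A\T\Pi+\Pi A-\Pi BR^{-1}B\T\Pi+Q=0$, and put $K=R^{-1}B\T\Pi$ and $A_*=A-BK$.

We use the following parts of the hypotheses of \cite{KC}.

\textbf{H1}: The disturbances $w_i$ and the dither sources $\epsilon_i$ are standard Wiener processes for a filtration $(\mathcal F_t)$. The $w_i$ are mutually independent, and $\epsilon_i$ is independent of $w_i$. Parameters and initial states are $\mathcal F_0$-measurable.

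\textbf{H2}: The parameters lie in a compact set $\Theta$ on which $(A,B)$ is controllable and $Q>0$.

\textbf{H3}: The $\theta_i$ are i.i.d.\ with density $f_{\zeta^0}$ relative to a measure $\nu$, where $\zeta^0$ lies in a compact set $P$. The densities $f_\zeta(\theta)$ are positive and continuous on $\Theta\times P$. The function $L(\zeta)=-\E\log f_\zeta(\theta_1)$ is minimal only at $\zeta^0$.

\textbf{H4}: The function $\m$ is $\gamma$-Lipschitz, and for every $\zeta\in P$
\[
\gamma\nm{R^{-1}}\int_\Theta\nm{Q}\nm{B}^2\Big(\int_0^\infty\nm{e^{A_*\tau}}d\tau\Big)^2f_\zeta\,d\nu<1.
\]

Positivity of $Q$ and independence of the $\theta_i$ are stated in Section III-A and Appendix B of \cite{KC}. The last sentence of \textbf{H3} follows from Jensen's inequality and hypothesis A8 there. We recall that $\Pi$ is continuous in $\theta$ and that $A_*\T\Pi+\Pi A_*\le-Q$, so that $\nm{e^{A_*t}}\le Ce^{-\rho t}$ on $\Theta$.

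For a fixed initial mean $\bar x_0$, the MF equations in integral form are
\begin{equation}\label{mf}
\begin{aligned}
s(t;\theta,\zeta)&=-\int_0^\infty e^{A_*\T\tau}Q\,x^*(t+\tau,\zeta)\,d\tau,\qquad v=-R^{-1}B\T s,\\
\bar x(t;\theta,\zeta)&=e^{A_*t}\bar x_0+\int_0^te^{A_*\tau}Bv(t-\tau;\theta,\zeta)\,d\tau,\\
x^*(t,\zeta)&=\m\Big(\eta+\int_\Theta\bar x(t;\theta,\zeta)f_\zeta(\theta)\,d\nu\Big).
\end{aligned}
\end{equation}
No initial condition is given in \cite{KC} for the system on $[t,\infty)$; we take it to be the restriction of \eqref{mf}.

\begin{lem}\label{lem:mf}
Under \textbf{H2}--\textbf{H4}, the system \eqref{mf} has a unique bounded solution, and this solution extends continuously to the compact set $[0,\infty]\times\Theta\times P$.
\end{lem}

The proof is in Appendix \ref{app:mf}. The non-adaptive law is $u_i^0=-K(\theta_i)x_i+v(t;\theta_i,\zeta^0)$. Denote by $\mu,s_\theta,v_\theta,\bar x_\theta$ the values of $x^*,s,v,\bar x$ at $t=\infty$, $\zeta=\zeta^0$. They satisfy
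\begin{equation}\label{steady}
A_*\T s_\theta=Q\mu,\qquad A_*\bar x_\theta+Bv_\theta=0,\qquad \mu=\m(\eta+\E\bar x_{\theta_1}).
\end{equation}
The limiting cost will be $\lambda(\theta)=\tr(D\T\Pi D)+\nm{\mu}_Q^2-\nm{v_\theta}_R^2$.

\subsection{The Amended MF-SAC Law}

Agent $i$ knows $Q_i$ and observes the states and inputs of the agents in a set $Obs_i(N)$ of cardinality $N_0=N_0(N)$. These sets are $\mathcal F_0$-measurable and independent of the parameters. Agent subscripts are dropped where possible, and all minimizers are chosen measurably.

\subsubsection{Self Parameter Identification}
Put $\psi\T=[x\T,u\T]$ and $\upsilon^0=[A,B]\T$. Starting from arbitrary $\upsilon_0$ and $\Psi_0>0$, common to all agents, the estimate $\upsilon_t=[\hat A_t,\hat B_t]\T$ obeys
\begin{equation}\label{rwls}
\begin{gathered}
d\upsilon=a\Psi\psi\,(dx\T-\psi\T\upsilon\,dt),\qquad d\Psi=-a\Psi\psi\psi\T\Psi\,dt,\\
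a(t)=1/g(r(t)),\qquad r(t)=\nm{\Psi_0^{-1}}+\int_0^t\nm{\psi}^2ds.
\end{gathered}
\end{equation}
As in \cite{KC}, $g\ge1$ is any increasing function with $g(x^2)=O(g(x))$ and $\int_1^\infty dx/(xg(x))<\infty$. Iterating the first condition, and applying the second on $[\sqrt x,x]$, gives
\begin{equation}\label{g}
g(x)=O(\log^Cx),\qquad \log x=o(g(x)).
\end{equation}
The estimate $\hat\theta_{i,t}$ is a point of $\Theta$ with third component $Q_i$ nearest to $(\hat A_{i,t},\hat B_{i,t},Q_i)$.

\subsubsection{Control Excitation}
On $[k,k+1)$ the dither is $d_t=\xi_k[\epsilon(t)-\epsilon(k)]$. Fix thresholds $\delta_k\ge0$ with $\delta_k\to0$. Put $\xi_0=0$ and
\begin{equation}\label{xi}
\xi_k=\begin{cases}
(1+\nm{x(k)})\,g(k+r(k)),&\text{if $k$ is dyadic and }\nm{\Psi_k}>\delta_k,\\
(\log k/\sqrt k)^{1/2},&\text{otherwise.}
\end{cases}
\end{equation}
In the first case $k$ is called a \emph{probe}. The printed law uses the second line for every $k\ge1$.

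\subsubsection{Population Parameter Identification}
Agent $i$ runs \eqref{rwls} on the data of each $j\in Obs_i(N)$. It obtains $\hat Q_{j,t}$ in one of two ways.

\textbf{Q1}: $Q_j$ is known, for instance because it is common to the population, and $\hat Q_{j,t}=Q_j$.

\textbf{Q2}: $B$ is invertible on $\Theta$, which is the optional hypothesis A6$'$ of \cite{KC}. In this case we take $\delta_k\equiv0$. From the data of agent $j$ form $(X^l,U^l)=(x(2^l+1),u(2^l+1))/\xi_{2^l}$. With sums over $2^l+1<t$, and a pseudoinverse when needed, put
\begin{gather*}
\hat K=-\Big(\sum U^l(X^l)\T\Big)\Big(I+\sum X^l(X^l)\T\Big)^{-1},\\
\hat\Pi=(\hat B\T)^{-1}R\hat K,\qquad
\hat Q=\hat K\T R\hat K-\hat A\T\hat\Pi\T-\hat\Pi\hat A.
\end{gather*}

Let $\tilde\theta_{j,t}$ be a point of $\Theta$ nearest to $(\hat A_{j,t},\hat B_{j,t},\hat Q_{j,t})$. The estimate $\hat\zeta_{i,t}$ minimizes
\[
L_{i,t}(\zeta)=-\frac1{N_0}\sum_{j\in Obs_i(N)}\log f_\zeta(\tilde\theta_{j,t}),\qquad\zeta\in P.
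\]

\subsubsection{Certainty Equivalence Control}
The input $\hat u_i$ is
\begin{equation}\label{law}
u_t=-K_tx_t+v_t+d_t,
\end{equation}
with $K_t=K(\hat\theta_{i,t})$ and $v_t=v(t;\hat\theta_{i,t},\hat\zeta_{i,t})$. Both are bounded by a constant.

The minimizers may be discontinuous, and \cite{KC} takes solvability of the closed loop for granted. Our results hold for every solution. They also hold, with the same proofs, for the \emph{held} version of the law, which uses the estimates of time $\lfloor t\rfloor$ as in \cite{DGP}. That version is linear on each unit interval, so it always has a unique solution.

\subsection{Asymptotic Properties of the Amended Law}

The class $\mathcal U_g^N$ of deviations may be any class of progressively measurable, locally square integrable inputs that contains $\hat u_i$, as the second inequality of (d) presupposes. Infima of random costs are essential infima. When one agent deviates, the others may either keep their input processes or continue to run the law on the new data.

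We consider two sampling conditions.

\textbf{S1}: $N_0/\log N\to\infty$.

\textbf{S2}: Each $Obs_i(N)$ increases with $N$, and for each $N$ the sets $Obs_i(N)$, $i\le N$, are i.i.d.

\begin{thm}\label{thm:main}\emph{Amended MF-SAC Theorem}

Let \textbf{H1}--\textbf{H4} hold, let $N_0\to\infty$, and let the agents apply the amended law in case \textbf{Q1} or \textbf{Q2}. If \textbf{S1} or \textbf{S2} holds, then w.p.1, for every $i$:
\begin{enumerate}[(a)]
\item $\upsilon_{i,t}\to[A_i,B_i]\T$ and $\hat\theta_{i,t}\to\theta_i$ as $t\to\infty$, for every $N$;
\item $\lim_{N\to\infty}\limsup_{t\to\infty}\nm{\hat\zeta_{i,t}-\zeta^0}=0$;
\item $\av{x_i}\le C$ for every $N$;
\item for each $\varepsilon>0$ there is a finite random $N(\varepsilon)$ such that, for $N\ge N(\varepsilon)$,
\[
J_i^N(\hat u_i,\hat u_{-i})-\varepsilon\le\inf_{u_i\in\mathcal U_g^N}J_i^N(u_i,\hat u_{-i})\le J_i^N(\hat u_i,\hat u_{-i});
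\]
\item $\lim_NJ_i^N(\hat u_i,\hat u_{-i})=\lim_NJ_i^N(u_i^0,u_{-i}^0)=\lambda(\theta_i)$;
\item $\lim_NJ_i^N(\hat u_i,\hat u_{-i})=\lim_N\inf_{u_i\in\mathcal U_g^N}J_i^N(u_i,\hat u_{-i})$.
\end{enumerate}
Under \textbf{S1} the limits in $N$ and the threshold $N(\varepsilon)$ are uniform over $i\le N$. Under \textbf{S2}, $N(\varepsilon)$ may depend on $i$. If neither condition is assumed, (a) and (c) still hold, and the errors in (b) and (d)--(f) tend to zero in probability.
\end{thm}

The condition $N_0/N\to0$ of \cite{KC} is allowed but not needed. Section \ref{sec:est} gives (a) and (b). Section \ref{sec:asy} gives the two estimates from which the rest is deduced in Appendix \ref{app:asy}. Section \ref{sec:role} is not used in the proof.

%=====================================================================
\section{Convergence Properties of the Parameter Estimates}\label{sec:est}

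Hypotheses \textbf{H1}--\textbf{H4} are in force from now on. The lemmas of this section are proved in Appendix \ref{app:est}.

\subsection{The Dynamical and Cost Function Parameter Estimates}

\begin{lem}\label{lem:ls}
Let the input be arbitrary, let $\upsilon^*$ be $\mathcal F_0$-measurable, and put $V_t=\tr[(\upsilon_t-\upsilon^*)\T\Psi_t^{-1}(\upsilon_t-\upsilon^*)]$. Then
\begin{equation}\label{V}
0\le V_t\le V_0+c_0+\int_0^ta\nm{(\upsilon^0-\upsilon^*)\T\psi}^2ds+M_t,
\end{equation}
where $M$ is a continuous local martingale with $M_0=0$, and the constant $c_0$ can be chosen the same for all $\Psi_0\le I$. In particular, $\nm{\upsilon_t-\upsilon^0}^2=O(\nm{\Psi_t})$.
\end{lem}

\begin{lem}\label{lem:exc}
Let the input have the form \eqref{law}, with the dither \eqref{xi} and with any progressively measurable $K_t$ and $v_t$ bounded by a constant. Then $\Psi_t\to0$.
\end{lem}

Projection onto a set that contains the true parameter at most doubles the error. These two lemmas therefore give (a) for every agent that follows the law, whatever the other agents do.

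\begin{lem}\label{lem:Q}
In case \textbf{Q2}, $\hat Q_{j,t}\to Q_j$ for every agent $j$ that follows the law.
\end{lem}

\subsection{The Population Distribution Parameter Estimates}

\begin{lem}\label{lem:mle}
Let $N_0\to\infty$. There are random variables $\alpha_i=\alpha_i^N\in[0,C]$, depending only on the parameters and the observation sets, with the following properties.
\begin{enumerate}[(i)]
\item If agent $i$ follows the law and at most one agent does not, then
\[
\limsup_{t\to\infty}\big(\nm{\hat\zeta_{i,t}-\zeta^0}+\nm{v_{i,t}-v_{\theta_i}}\big)\le\alpha_i.
\]
\item As $N\to\infty$, $\max_i\E\alpha_i\to0$. Under \textbf{S1}, $\max_i\alpha_i\to0$ w.p.1. Under \textbf{S2}, each $\alpha_i$ and the mean $N^{-1}\sum_j\alpha_j$ tend to zero w.p.1.
\end{enumerate}
\end{lem}

%=====================================================================
\section{The Principal Asymptotic Estimates}\label{sec:asy}

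\subsection{Behaviour of the Trajectories}

For each agent let $dz=A_*z\,dt+D\,dw$ with $z_0=0$, and put
\[
x^\circ=\bar x_\theta+z,\qquad u^\circ=-Kx^\circ+v_\theta.
\]
By \eqref{steady}, this pair solves \eqref{plant}. We use two standard facts about a stable Ornstein--Uhlenbeck process: it is $O(\log t)$, and the time average of $zz\T$ tends to the stationary covariance. For $(z_1,\dots,z_N)$ that covariance is block diagonal with bounded blocks. Hence
\begin{equation}\label{ou}
\av{x_i^\circ}+\av{u_i^\circ}\le C,\qquad\Big\langle\frac1N\sum_jz_j\Big\rangle\le CN^{-1/2}.
\end{equation}

\begin{lem}\label{lem:traj}
Let the input have the form \eqref{law}, with $K_t$ and $v_t$ bounded and $K_t\to K$. Let $d$ be the dither \eqref{xi}, the printed dither, or zero. Then
\[
\av{x-x^\circ}+\av{u-u^\circ}\le C\limsup_{t\to\infty}\nm{v_t-v_\theta}.
\]
\end{lem}

\subsection{Behaviour of the Cost Functions}

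Let $J^\mu(x,u)$ denote the LRA cost with $m^N$ replaced by the constant $\mu$.

\begin{lem}\label{lem:cost}
We have $J^\mu(x^\circ,u^\circ)=\lambda(\theta)$. Every solution $(x,u)$ of \eqref{plant} satisfies $J^\mu(x,u)\ge\lambda(\theta)$ w.p.1 on the event $\av{x}<\infty$.
\end{lem}

Both lemmas are proved in Appendix \ref{app:asy}.

%=====================================================================
\section{The Role of the Amendments}\label{sec:role}

\begin{prop}\label{prop:trap}
For every admissible $g$ there are a scalar model satisfying all the hypotheses of \cite{KC}, and initial values $\upsilon_0$ and $\Psi_0$, for which the printed law violates (a) and (c) with positive probability.
\end{prop}

\begin{prop}\label{prop:sample}
Let $P$ have at least two points and let $N_0=o(\log N)$. Let the sets $Obs_1(N)$ be uniformly distributed and independent for different $N$. Then (b) fails w.p.1, even when all the estimates $\tilde\theta_{j,t}$ are consistent.
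\end{prop}

For the held law with known cost matrices, the amendment can be made to act only finitely often.

\begin{prop}\label{prop:stop}
For the held version of the law in case \textbf{Q1}, with $\delta_k=k^{-1/4}$, each agent makes finitely many probes w.p.1.
\end{prop}

These results are proved in Appendix \ref{app:role}. Note also that in case \textbf{Q1} the proof of Theorem \ref{thm:main} needs the probes only for (a). So in that case, whenever the printed law does satisfy (a), it satisfies the rest of the theorem, with the other agents' input processes kept fixed in (d) and (f).

%=====================================================================
\section{Conclusion}

Rare probes scaled to the state separate identification from stability, and the game then reduces to tracking a constant. With the three changes listed in the Introduction, this gives all six conclusions of the MF-SAC theorem. Two questions are left open: the convergence of the unsampled cost regression of \cite{KC}, and the existence of closed loop solutions when discontinuous minimizers are updated continuously.

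\appendices
%=====================================================================
\section{}\label{app:mf}

\subsection*{Proof of Lemma \ref{lem:mf}}
Take $x^*\in\mathbf C([0,\infty]\times P;\mathbb R^n)$. Since $\nm{e^{A_*t}}\le Ce^{-\rho t}$, dominated convergence shows that the first two lines of \eqref{mf} define continuous functions on $[0,\infty]\times\Theta\times P$. The third line then returns an element of $\mathbf C([0,\infty]\times P;\mathbb R^n)$. In the supremum norm, the Lipschitz constant of this map is at most the maximum over $P$ of the expression in \textbf{H4}. That expression is continuous in $\zeta$, so the map is a contraction and has a fixed point. The same estimate gives uniqueness among bounded solutions for each $\zeta$.\hfill$\blacksquare$

%=====================================================================
\section{}\label{app:est}

\subsection*{Proof of Lemma \ref{lem:ls}}
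By \eqref{rwls}, $\Psi_t^{-1}=\Psi_0^{-1}+\int_0^ta\psi\psi\T ds$. Put $p=(\upsilon-\upsilon^*)\T\psi$ and $q=(\upsilon^0-\upsilon^*)\T\psi$. It\^o's formula gives
\[
dV=a\big(\nm{q}^2-\nm{q-p}^2\big)dt+\tr(DD\T)\,a^2\psi\T\Psi\psi\,dt+2a\,p\T D\,dw.
\]
Let $y_t=(\det\Psi_t)^{-1/(n+m)}$. Then $y_t\le\nm{\Psi_t^{-1}}\le r(t)$ and $a\psi\T\Psi\psi\,dt=(n+m)\,dy/y$. Hence
\[
\int_0^\infty a^2\psi\T\Psi\psi\,dt\le(n+m)\int_{y_0}^\infty\frac{dy}{yg(y)}<\infty,
\]
which proves \eqref{V}. For $\upsilon^*=\upsilon^0$ the right side of \eqref{V} is a nonnegative local martingale, so its paths are bounded. Finally, $\nm{\upsilon_t-\upsilon^*}^2\le\nm{\Psi_t}V_t$.\hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{lem:exc}}

(i) \textit{Rescaling.} For dyadic $k$ put
\[
e_k(\tau)=\epsilon(k+\tau)-\epsilon(k),\qquad (X_k,U_k)(\tau)=(x,u)(k+\tau)/\xi_k.
\]
The increments of $w$ on $[k,k+1]$ are $O(\log k)$. By \eqref{g} and \eqref{xi}, these increments, $x(k)$ and $v_t$ are all $o(\xi_k)$ along the probes. So along the probes, uniformly in $0\le\tau<1$,
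\begin{equation}\label{scaled}
X_k(\tau)=\int_0^\tau(AX_k+BU_k)\,ds+o(1),\qquad U_k(\tau)=-K_{k+\tau}X_k(\tau)+e_k(\tau)+o(1).
\end{equation}
Gronwall's inequality gives
\begin{equation}\label{gron}
\nm{X_k(\tau)}+\nm{U_k(\tau)-e_k(\tau)}\le C\tau\nm{e_k}_\infty+o(1).
\end{equation}

(ii) \textit{Passage to a limit.} Suppose that $\Psi_t\not\to0$. Since $\Psi_t$ decreases, every large dyadic $k$ is a probe. Also, for some $b$ the nested compact sets $\{c:\nm{c}=1,\ c\T\Psi_t^{-1}c\le b\}$ are nonempty. A common point $c$ satisfies
\begin{equation}\label{dead}
\int_0^\infty a\,(c\T\psi)^2dt<\infty.
\end{equation}

The paths $e_k$ are i.i.d., and Wiener measure has full support. So w.p.1 some subsequence converges uniformly to
\[
e(\tau)=(\tau^{1/2},\tau^{1/3},\dots,\tau^{1/(m+1)})\T.
\]
By \eqref{gron}, a further subsequence of $(X_k,U_k)$ converges weakly in $L^2[0,1]$. Its limit satisfies, almost everywhere,
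\begin{equation}\label{limit}
\dot X=AX+BU,\qquad\nm{X(\tau)}+\nm{U(\tau)-e(\tau)}\le C\tau.
\end{equation}

Along this subsequence $r(k+1)=r(k)+O(\xi_k^2)\le\max(r(k),\xi_k)^4$ for large $k$. Since $g(r(k))\le\xi_k$ and $g(\xi_k)=O(\xi_k)$, it follows that $g(r(k+1))=O(\xi_k)$. Write $c\T=[p\T,q\T]$. By \eqref{dead},
\[
\int_0^1(p\T X_k+q\T U_k)^2d\tau\le\frac{g(r(k+1))}{\xi_k^2}\int_k^{k+1}a\,(c\T\psi)^2dt\to0.
\]
Hence $p\T X+q\T U=0$ almost everywhere.

(iii) \textit{The limit satisfies no such relation.} In any relation $p\T X+q\T U=0$, \eqref{limit} gives $q\T e(\tau)=O(\tau)$ as $\tau\to0$. The exponents in $e$ are distinct and less than one, so $q=0$. Differentiating $p\T X=0$ gives a new relation $p\T AX+p\T BU=0$, whence $p\T B=0$ and $p\T AX=0$. By induction $p\T A^jB=0$ for all $j\ge0$, so $p=0$ by controllability. This contradicts $\nm{c}=1$.\hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{lem:Q}}
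Every $k=2^l$ is a probe, $K_t\to K$ by (a), and the dither vanishes at time $k+1$. So \eqref{law}, \eqref{scaled} and \eqref{gron} give
\[
(X^l,U^l)=(Y_l,-KY_l)+o(1+\nm{e_k}_\infty),\qquad Y_l=\int_0^1e^{A_*(1-\tau)}Be_k(\tau)\,d\tau.
\]
Given $\theta$, the $Y_l$ are i.i.d.\ and centred. Their covariance $\Gamma$ is nonsingular, because for $p\ne0$
\[
p\T\Gamma p=\int_0^1\Big\lVert\int_s^1B\T e^{A_*\T(1-\tau)}p\,d\tau\Big\rVert^2ds>0.
\]
Since $\E\nm{e_k}_\infty^2<\infty$, the strong law shows that the averages of $X^l(X^l)\T$ and $U^l(X^l)\T$ tend to $\Gamma$ and $-K\Gamma$. Thus $\hat K\to K$. By (a) and the invertibility of $B$, $\hat\Pi\to\Pi$. The Riccati equation now gives $\hat Q\to Q$.\hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{lem:mle}}
The function $\ell(\theta,\zeta)=-\log f_\zeta(\theta)$ is bounded and uniformly continuous. Define
\begin{align*}
\Delta_i&=\max_{\zeta\in P}\Big|\frac1{N_0}\sum_{j\in Obs_i(N)}\ell(\theta_j,\zeta)-L(\zeta)\Big|+\frac{2\nm{\ell}_\infty}{N_0},\\
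\omega(\delta)&=\max\big\{\nm{\zeta-\zeta^0}+\nm{v(\infty;\theta,\zeta)-v_\theta}:\ \theta\in\Theta,\ \zeta\in P,\ L(\zeta)\le L(\zeta^0)+2\delta\big\},
\end{align*}
and put $\alpha_i=\omega(\Delta_i)$. By compactness, \textbf{H3} and Lemma \ref{lem:mf}, $\omega$ is bounded and $\omega(\delta)\to0$ as $\delta\to0$.

(i) By (a) and Lemma \ref{lem:Q}, $\tilde\theta_{j,t}\to\theta_j$ for all $j$ but at most one. Hence $\limsup_t\nm{L_{i,t}-L}_\infty\le\Delta_i$. Every limit point $\zeta$ of the minimizers $\hat\zeta_{i,t}$ therefore has $L(\zeta)\le L(\zeta^0)+2\Delta_i$. The claim follows from (a) and the continuity of $v$.

(ii) Condition on the observation sets and apply Hoeffding's inequality on a finite net in $P$. This gives $\mathbb P(\Delta_i>\delta)\le C_\delta e^{-N_0/C_\delta}$ for each $\delta>0$, so $\max_i\E\alpha_i\to0$. Under \textbf{S1} the series $\sum_NNe^{-N_0/C_\delta}$ converges, and the Borel--Cantelli lemma gives $\max_i\Delta_i\to0$.

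Under \textbf{S2} the parameters observed by agent $i$ form initial segments of one i.i.d.\ sequence. The strong law on finite nets gives $\alpha_i\to0$. Given all the parameters, $\alpha_1,\dots,\alpha_N$ are bounded and i.i.d. By Hoeffding's inequality and the Borel--Cantelli lemma,
\[
\frac1N\sum_j\alpha_j-\E[\alpha_1\mid\theta_1,\theta_2,\dots]\to0.
\]
The conditional expectation tends to zero by dominated convergence.\hfill$\blacksquare$

%=====================================================================
\section{}\label{app:asy}

\subsection*{Proof of Lemma \ref{lem:traj}}
Put $y=x-x^\circ$ and $h=(K-K_t)x^\circ+v_t-v_\theta+d$. Then
\[
u-u^\circ=-K_ty+h,\qquad\dot y=(A-BK_t)y+Bh.
\]
Since $K_t\to K$ and $A_*\T\Pi+\Pi A_*\le-Q$, we have $\frac d{dt}\nm{y}_\Pi^2\le-\rho\nm{y}_\Pi^2+C\nm{h}^2$ for large $t$. Thus
\begin{equation}\label{iss}
\nm{y_t}^2\le O(e^{-\rho t})+C\int_0^te^{-\rho(t-s)}\nm{h_s}^2ds.
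\end{equation}
It follows that $\av{y}+\av{u-u^\circ}\le C\av{h}$. By \eqref{ou}, $\av{(K-K_t)x^\circ}=0$, so it remains to prove $\av{d}=0$.

On $[j,j+1)$ we have $\nm{d}=O(\xi_j\log j)$ and $\nm{h}=O((1+\xi_j)\log j)$. Moreover $\xi_j\le1$ unless $j$ is a probe. For dyadic $k$ put $E_k=k+\sum_{j\le k}\xi_j^2$. Then \eqref{iss} gives
\[
r(2k)=O(E_k\log^2k),\qquad\nm{x(2k)}^2=O\big((1+e^{-\rho k}E_k)\log^2k\big).
\]
Insert these bounds in \eqref{xi}, and use \eqref{g} and $k\le E_k$. For large dyadic $k$ we obtain
\begin{equation}\label{boot}
\xi_{2k}^2\le(1+e^{-\rho k}E_k)E_k^{1/3},\qquad E_{2k}\le3E_k+\xi_{2k}^2.
\end{equation}
Hence eventually $E_{2k}\le E_k^{3/2}$, so $\log E_k=o(k)$ and $e^{-\rho k}E_k\to0$. With this, \eqref{boot} gives $E_{2k}\le4E_k$ eventually. So $E_k=O(k^2)$, and then $\xi_{2k}^2=O(k^{2/3})$. Therefore $\sum_{j\le T}\xi_j^2=O(T^{2/3})$, and $\av{d}=0$.\hfill$\blacksquare$

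\subsection*{Proof of Lemma \ref{lem:cost}}
Let $W(x)=x\T\Pi x+2s_\theta\T x$. It\^o's formula, the Riccati equation and \eqref{steady} give
\[
\int_0^T\big(\nm{x-\mu}_Q^2+\nm{u}_R^2\big)dt=\lambda(\theta)T+\int_0^T\nm{u+Kx-v_\theta}_R^2\,dt+W(x_0)-W(x_T)+M_T,
\]
where $M_T=2\int_0^T(\Pi x+s_\theta)\T D\,dw$. On the event $\av{x}<\infty$ the quadratic variation of $M$ is $O(T)$, so $M_T=o(T)$. On the same event, $x_T$ is bounded along some sequence $T\to\infty$. Dividing by $T$ along that sequence proves the inequality. For $(x^\circ,u^\circ)$ the integral on the right vanishes and $W(x^\circ_T)=O(\log^2T)$, which gives equality.\hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{thm:main}}
Parts (a) and (b) were obtained in Section \ref{sec:est}. If at most one agent deviates, Lemmas \ref{lem:mle} and \ref{lem:traj} show that each agent $j$ following the law has
\begin{equation}\label{close}
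\av{x_j-x_j^\circ}+\av{u_j-u_j^\circ}\le C\alpha_j.
\end{equation}
Together with \eqref{ou}, this proves (c). Under the non-adaptive law the left side of \eqref{close} is zero, by Lemmas \ref{lem:mf} and \ref{lem:traj}.

Fix $i$, write $\lambda_i=\lambda(\theta_i)$, and put
\[
\beta_N=N^{-1/2}+\frac1N\sum_j\alpha_j+\Big\lVert\frac1N\sum_j\bar x_{\theta_j}-\E\bar x_{\theta_1}\Big\rVert,\qquad
b_t=\gamma\Big\lVert\frac1N\sum_{j\ne i}x_j(t)-\E\bar x_{\theta_1}\Big\rVert.
\]
Note that $\lambda_i$ and $\beta_N$ are at most $C$. Whatever agent $i$ does, \eqref{steady}, \eqref{ou} and \eqref{close} give
\begin{equation}\label{mass}
\nm{m^N-\mu}\le\frac\gamma N\nm{x_i}+b_t,\qquad\av{b}\le C\beta_N.
\end{equation}
The square root of the cost is a seminorm of the pair $(x_i-m^N,u_i)$. By Lemma \ref{lem:cost}, its value at $(x_i^\circ-\mu,u_i^\circ)$ is $\sqrt{\lambda_i}$. So \eqref{close}, \eqref{mass} and the triangle inequality yield
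\begin{equation}\label{two}
|J_i^N(\hat u_i,\hat u_{-i})-\lambda_i|\le C(\alpha_i+\beta_N),\qquad|J_i^N(u_i^0,u_{-i}^0)-\lambda_i|\le C\beta_N.
\end{equation}

Now let $N\ge2\gamma$, let $u_i$ be any deviation, and put $J=J_i^N(u_i,\hat u_{-i})$. By \eqref{mass},
\[
\nm{x_i}\le2\big(\nm{x_i-m^N}+\nm{\mu}+b_t\big).
\]
Since $Q$ is uniformly positive definite, $\av{x_i}\le C$ on the event $J\le\lambda_i$. On that event, \eqref{mass} and Lemma \ref{lem:cost} give $\sqrt J\ge\sqrt{\lambda_i}-C\beta_N$. So in all cases
\begin{equation}\label{three}
J_i^N(u_i,\hat u_{-i})\ge\lambda_i-C\beta_N.
\end{equation}
The right side does not depend on $u_i$, and $\hat u_i\in\mathcal U_g^N$. By \eqref{two} and \eqref{three}, all the costs and infima in (d)--(f) lie within $C(\alpha_i+\beta_N)$ of $\lambda_i$. By Lemma \ref{lem:mle}(ii) and the strong law, $\alpha_i+\beta_N\to0$ in each of the senses asserted.\hfill$\blacksquare$

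%=====================================================================
\section{}\label{app:role}

\subsection*{Proof of Proposition \ref{prop:trap}}
Take $n=m=1$, $D=R=1$, $x(0)=0$ and $\m\equiv0$, so that $v\equiv0$ and $\gamma$ may be arbitrarily small. Let $P$ be a single point, with the uniform density on
\[
\Theta=[0,12]\times[1,11]\times[1,2].
\]
All the hypotheses of \cite{KC} hold. Let $\upsilon_0=(-5,-6)\T$ and $\Psi_0=\sigma I$ with $\sigma\le1$. The gain computed from the estimate $(\hat A,\hat B)=(0,1)$ is $\kappa=\sqrt Q$. Put $\upsilon^*=(A,B)\T-b(\kappa,1)\T$ with $b=16$. For $\theta$ near $(11,10,1)$, which is an event of positive probability,
\[
A-B\kappa\ge\tfrac34,\qquad\nm{\upsilon_0-\upsilon^*}^2\le3,
\]
and the disc of radius $4$ about $\upsilon^*$ projects onto $(0,1)$. Condition on this event.

Consider the auxiliary system with input $u=-\kappa x+d$ for all time, where $d$ is the printed dither, and run \eqref{rwls} on its data. The printed closed loop coincides with it until $\upsilon_t$ leaves the disc. Given $\theta$, the process $e^{-(A-B\kappa)t}x_t$ tends to a nondegenerate Gaussian variable. Hence $\int_0^tx^2ds\ge e^t$ for large $t$. The dither has bounded paths and $\int_0^\infty dt/g(e^t)<\infty$, so
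\[
Z_t=\int_0^t\frac{b^2d_s^2}{g(\int_0^sx^2d\tau)}\,ds
\]
has a finite limit $Z_\infty$, which does not depend on $\sigma$. Since $(\upsilon^0-\upsilon^*)\T\psi=b\,d$, Lemma \ref{lem:ls} gives
\[
\nm{\upsilon_t-\upsilon^*}^2\le\sigma V_t\le3+\sigma(c_0+Z_t)+\sigma M_t.
\]
Choose $\sigma$ so that $\sigma(c_0+Z_\infty)<1$ with probability at least $1/2$. Until $\sigma(c_0+Z_t)$ reaches $1$, the local martingale $4+\sigma M_t$ is nonnegative. It therefore reaches $16$ before then with probability at most $1/4$. So with probability at least $1/4$ the estimate never leaves the disc. On that event the projected estimate stays at $(0,1)$ and the state grows exponentially.

Starting inside the parameter set does not prevent this. The same argument applies to $\Theta=(\{(0,1)\}\cup([11,12]\times[10,11]))\times[1,2]$, with $\upsilon_0=(0,1)\T$ and $b=10$.\hfill$\blacksquare$

\subsection*{Proof of Proposition \ref{prop:sample}}
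Take $\zeta^1\ne\zeta^0$ in $P$. For some $c>0$ the set $G=\{f_{\zeta^1}\ge f_{\zeta^0}+2c\}$ has probability $p>0$. On $G$ we have $f_{\zeta^1}\ge f_\zeta+c$ for all $\zeta$ in a fixed neighbourhood of $\zeta^0$. If every parameter observed by agent 1 lies in $G$, then $\hat\zeta_{1,t}$ is eventually outside that neighbourhood. Given the parameters, these events are independent for different $N$, and for large $N$ they have probability at least $(p/2)^{N_0}\ge1/N$. By the second Borel--Cantelli lemma, infinitely many of them occur.\hfill$\blacksquare$

\subsection*{Proof of Proposition \ref{prop:stop}}
Given $\mathcal F_k$, the vector $\psi(k+\tau)$ is Gaussian. The dither contributes the independent summand $\xi_k(X,e-K_kX)$, where $e$ is a standard Wiener process, $\dot X=(A-BK_k)X+Be$ and $X(0)=0$. The system for $(X,e)$ is controllable from $de$. By compactness there is $\sigma>0$ such that the conditional covariance of $\psi(k+\tau)$ is at least $\sigma^2k^{-1/2}I$ for $k\ge3$ and $\frac12\le\tau<1$.

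Fix a unit vector $c$. A Gaussian variable exceeds its standard deviation in modulus with probability at least $1/4$. So the time spent in $[k,k+1)$ with $|c\T\psi|\ge\sigma k^{-1/4}$ has conditional mean at least $1/8$. By Azuma's inequality, for integer $T$,
\[
\int_0^T(c\T\psi)^2dt\ge\sigma^2\sqrt T/10
\]
outside an event of probability $Ce^{-T/C}$. By the Borel--Cantelli lemma, for large $T$ this holds at every point of a $(1/T)$-net of polynomial size in the unit sphere. By \eqref{ou} and \eqref{close}, $r(T)=O(T)$, so the bound extends to all unit vectors with a smaller constant. Hence $\nm{\Psi_T}=O(g(T)/\sqrt T)=o(T^{-1/4})$, and the probes stop.\hfill$\blacksquare$

\end{document}
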